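# Exactness and Sharp Gap Estimates for the Fractional Lower Bound on Random Instances of the Stochastic Bin Packing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stochastic bin packing problem (SBPP), items with independent normally distributed workloads are packed so that each bin overflows with probability at most $\varepsilon<1/2$. Martinovic and Selch showed that their fractional lower bound $lb_3$ can be off by a factor approaching 2, but observed far smaller gaps on random data. We determine the order of this gap. Each item is described by an effective size and by a type, which encodes its variance-to-mean ratio. We draw $n$ items independently from a continuous positive density on a rectangle in these coordinates. For generic rectangles and an open dense set of such densities, the expected gap is $\Theta(n)$, $\Theta(n^{1/3})$, $\Theta(1)$, or $o(1)$. The last case occurs when every type robustly admits a perfect packing with at least four items per bin. Then, with probability tending to one, $lb_3$ equals the optimal value and a randomized polynomial-time algorithm finds an optimal packing. Three items per bin do not suffice. For independent items from an arbitrary bounded density, we also prove a limit law for the optimal value and give an algorithm with expected additive error $O(n^{1/3}\log^{2/3}n)$. No chance constraint is relaxed.

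*Keywords:* Cutting and Packing, Stochastic Bin Packing Problem, Probabilistic Analysis, Lower and Upper Bounds, Normal Distribution

## 1. Introduction

The *bin packing problem (BPP)* asks for the least number of unit bins that hold $n$ items of given sizes. Although it is NP-hard, the total size is often an excellent lower bound on random data, and a large literature explains why, see [6]. Lueker [14] studied sizes that are uniform on an interval, and Bentley et al. [2] found uniform distributions with bounded waste. Rhee and Talagrand [18, 19] characterized the distributions with waste $o(n)$. For finitely many sizes, Courcoubetis and Weber [8] showed that the expected waste is linear outside a certain convex cone, of order $\sqrt n$ on its boundary, and bounded in its interior.

In the *stochastic bin packing problem (SBPP)*, each item is a normally distributed workload, and a bin may overflow with a prescribed probability. The main application is the consolidation of jobs on servers. Constant-factor approximations are given in [4, 7, 15, 25]. Li and Yuan [13] reach the optimal number of bins by relaxing both the capacity and the overflow probability.

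Our starting point is the work of Martinovic and Selch [15]. They solve a non-convex relaxation of the SBPP by sorting the items by variance-to-mean ratio, an order also used in [4]. The resulting bound $lb_3$ has worst-case ratio 2, yet it lies within a few percent of the optimum on their larger test instances. They name two challenges: the distance between guarantees and observed performance, and the exact solution of large instances. We address both for random instances.

**Remark 1.** *There are two levels of randomness. The means and variances are drawn at random and then given to the algorithm. The workloads themselves are never observed.*

To our knowledge, this model has not been analyzed before. The classical theory does not cover it, because capacity is lost whenever items with different variance-to-mean ratios share a bin. Our results are as follows.

- For continuous positive densities on a rectangle, we classify the expected gap between the optimal value and $lb_3$ by three nested convex cones. Generically, it is $\Theta(n)$, $\Theta(n^{1/3})$, $\Theta(1)$, or $o(1)$. (→ Theorem 4)
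- In the last case, $lb_3$ is exact with probability tending to one, and a randomized polynomial-time algorithm attains it. (→ Sect. 4)
- For independent items with bounded densities, the pattern-based relaxation can be rounded with expected loss $O(n^{1/3}\log^{2/3}n)$. For identically distributed items, this yields a limit law at scale $\sqrt n$. (→ Subsect. 3.2)
- All four regimes, and the boundary order $\sqrt n$, already occur for uniformly distributed effective sizes. (→ Sect. 5)

The following count suggests the exponents. Mixing ratios that differ by $\delta$ costs about $\delta^2$ per bin. It offers an item about $(n\delta)^{k-1}$ ways to form a bin of $k$ items, the best of which leaves a space of about $(n\delta)^{1-k}$. Balancing the two terms gives a total waste of $n^{(3-k)/(k+1)}$, which vanishes exactly when $k\ge4$. The main work is to pack *every* item with this precision. For this we adapt the nibble method [11, 20] and iterative absorption [9] from design theory.

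## 2. Preliminaries and Notation

Fix $\varepsilon\in(0,1/2)$, and let $q_{1-\varepsilon}$ be the corresponding standard normal quantile. We identify an item $\mathcal N(\mu_i,\sigma_i^2)$, where $\mu_i,\sigma_i>0$, with the point $x_i=(\mu_i,v_i)$, where $v_i:=q_{1-\varepsilon}^2\sigma_i^2$. A set of items is *feasible* if

$$\sum_i\mu_i+\sqrt{\sum_i v_i}\le1. \tag{1}$$

Every single item is assumed to be feasible. Let $OPT$ be the least number of feasible bins that hold all items. The bound $lb_3\le OPT$ of [15] is the least number of bins when each item $x_i$ may be split into pieces $\theta x_i$.

**Definition 1.** *Every $x\in(0,\infty)^2$ has a unique representation $x=s\cdot(1-t,t^2)$ with $s>0$ and $t\in(0,1)$. We call $s$ its size and $t$ its type. The waste of a bin is one minus the sum of the sizes of its items.*

The type increases with $v/\mu=t^2/(1-t)$. The size is an unrounded version of the effective size in [5]. We write $S:=\sum_i s_i$, so a packing of total waste $W$ has $S+W$ bins.

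Linearizing the square root is a familiar idea, see for instance [17]. For $\tau\in(0,1]$ we use the linear function

$$\ell_\tau(x):=\frac{2\tau\mu+v}{\tau(2-\tau)}=s\cdot\left(1+\frac{(t-\tau)^2}{\tau(2-\tau)}\right). \tag{2}$$

**Lemma 2.**

*(a) A set of items is feasible if and only if $\sum_i\ell_\tau(x_i)\le1$ for some $\tau\in(0,1]$.*

*(b) The waste $w$ of a feasible bin is nonnegative. If all its sizes are at least $a$, then its types differ by at most $2\sqrt{w/a}$.*

*(c) A set of items is feasible if its types lie in a subinterval of $[t_0,1)$ of length $\delta$ and its sizes sum to at most $1-\delta^2/t_0$.*

*Proof.* The expression $s(1-t)+t\sqrt s$ increases with $s$ and equals 1 at $s=1$. Hence (1) says that $\sum_ix_i$ has size at most 1. By (2), the size of a point $x$ is $\min_\tau\ell_\tau(x)$, which proves (a). Parts (b) and (c) follow from (a), (2), and $\tau\le\tau(2-\tau)\le1$. □

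Except in Theorem 7 and in Remarks 8 and 12, we use the following *random model*. The pairs $(t_i,s_i)$, $i=1,\dots,n$, are independent with a common continuous positive density $f$ on a rectangle $[t_0,t_1]\times[a,b]\subset(0,1)^2$. A bin then holds at most $r:=\lceil1/a\rceil$ items. The nontrivial Fourier coefficients of $S$ modulo 1 tend to zero, so

$$\lceil S\rceil-S\ \text{ converges in law to the uniform distribution on }[0,1]. \tag{3}$$

**Lemma 3.** *Every instance satisfies $\lceil S\rceil\le lb_3\le\lceil S+\omega\rceil$ for some $\omega\in[0,1]$. In the random model, $\omega\to0$ in probability.*

*Proof.* The first inequality follows from Lemma 2(b), applied to pieces. For the second, fill the bins fractionally in order of decreasing type, as in [15, Alg. 1]. Let $\omega$ be the total waste of all bins but the last, so that $lb_3-1<S+\omega$.

Each of these bins satisfies (1) with equality. If its largest type is $\tau$ and its types span a length $\delta$, then its waste is at most $\delta^2/\tau\le\delta$ by (2). The lengths $\delta$ sum to at most 1, so $\omega\le1$. In the random model we get $\omega\le\max\delta/t_0$. This tends to zero in probability, since a bin meets at most $r+2$ consecutive items. □

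A *full tuple* is a tuple of numbers from $[a,b]$ with sum 1. The *marginal* of a finite measure $\pi$ on tuples is the measure $A\mapsto\int\#\{l:y_l\in A\}\,d\pi(y)$. Let $\mathcal K_k$ be the set of marginals of finite measures on full tuples with at least $k$ entries. It is a convex cone, and it is weakly closed by compactness. We identify measures with their densities.

**Definition 2.** *The density $f$ is $k$-packable if $f(t,\cdot)\in\mathcal K_k$ for all $t$. It is robustly $k$-packable if the following hold.*

- *(R1) There is $\gamma>0$ with $f(t,\cdot)+h\in\mathcal K_k$ for all $t$ and all measurable $h$ on $[a,b]$ with $|h|\le\gamma$.*
- *(R2) For every $s\in[a,b]$ there is an integer $j\ge k-1$ with $ja<1-s<jb$.*

We can now state the main result.

**Theorem 4.** *In the random model, let $\Delta_n:=OPT-lb_3$.*

1. *If $f$ is not 2-packable, then $\mathbb E\Delta_n=\Theta(n)$.*
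2. *If $f$ is 2-packable, then $\mathbb E\Delta_n=O(\sqrt n)$.*
3. *If $f$ is robustly 2-packable, then $\mathbb E\Delta_n=O(n^{1/3})$. If $f$ is not 3-packable, then $\mathbb E\Delta_n=\Omega(n^{1/3})$.*
4. *If $f$ is robustly 3-packable, then $\mathbb E\Delta_n=O(1)$. If $f$ is not 4-packable, then $\liminf_n\mathbb P[\Delta_n\ge1]>0$.*
5. *If $f$ is robustly 4-packable, then $\mathbb E\Delta_n\to0$. In particular, $\mathbb P[OPT=lb_3]\to1$.*

*Each upper bound remains true when $OPT$ is replaced by the number of bins used by a randomized algorithm with expected running time polynomial in $n$.*

The algorithms, the implied constants, and the degree of the polynomial may depend on $f$. We count arithmetic operations on real input data. Where a cited algorithm needs rational sizes, we round up with relative error at most $n^{-2}$, which affects only constants.

**Remark 5.** *If $1,a,b$ are linearly independent over $\mathbb Q$, then (R1) implies (R2). Indeed, the intervals $[1-jb,1-ja]$, $j\ge k-1$, must cover $[a,b]$. Their endpoints differ from each other and from $a$ and $b$, so their interiors cover $[a,b]$ as well.*

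*Moreover, the $k$-packable densities form a closed set in the supremum norm. Its interior points satisfy (R1), because $\mathcal K_k$ is weakly closed. The boundary of a closed set is nowhere dense. For such $a$ and $b$, Theorem 4 therefore gives one of the orders $\Theta(n)$, $\Theta(n^{1/3})$, $\Theta(1)$, $o(1)$ on an open dense set of densities.*

Besides Chernoff bounds, we use three known tools.

- **(T1)** (Hoberg and Rothvoss [10]) An ordinary BPP instance with at most $n$ sizes $y_i$ can be packed in expected polynomial time with $O(\log n)$ bins more than the value of its pattern LP. By duality, this value is the maximum of $\sum_iw(y_i)$ over all nondecreasing *dual feasible* functions $w:[0,1]\to[0,1]$. These are the functions whose sum is at most 1 on every multiset that fits into a bin.
- **(T2)** (Beck and Fiala [1]) Let $A$ be a nonnegative matrix with column sums at most $r$. Every $z\ge0$ can be rounded in polynomial time to an integer vector $z'\ge0$ with $\|Az-Az'\|_\infty\le r$.
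- **(T3)** (McDiarmid [16]) Suppose that a function of $N$ independent variables changes by at most $c$ when one variable is changed. Then it falls below its mean by $u$ or more with probability at most $\exp(-2u^2/(Nc^2))$.

## 3. Lower and Upper Bounds

### 3.1. Lower Bounds

**Lemma 6.** *If $f$ is not $(k+1)$-packable, then there is $c>0$ such that, with probability tending to one, every packing has waste at least $cn$ or contains at least $cn$ bins with at most $k$ items.*

*Proof.* Otherwise there are instances with $n\to\infty$ whose empirical distributions converge weakly to $f$, together with packings in which both quantities are $o(n)$. View each bin with more than $k$ items as a tuple of points of the rectangle, and give it mass $1/n$. A subsequence of these measures converges weakly, and the limit has marginal $f$. By Lemma 2(b), the limit is concentrated on tuples with a common type and total size 1.

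Restricting the common type to an interval $T$ shows that $\int_Tf(t,\cdot)\,dt\in\mathcal K_{k+1}$. Dividing by $|T|$ and shrinking $T$ to a point shows that $f$ is $(k+1)$-packable, a contradiction. □

*Proof of the lower bounds in Theorem 4.* A bin with one item has waste at least $1-b$. Hence Lemma 3 and Lemma 6 with $k=1$ give Part 1.

Let $k\in\{2,3\}$ and $\eta<1-b$. Let $X$ count the feasible sets of at most $k$ items with waste at most $\eta$. By Lemma 2(b),

$$\mathbb EX=O\Big(\sum_{j=2}^kn^j\eta^{(j+1)/2}\Big).$$

If $X\le cn/2$ and the event in Lemma 6 holds, then $OPT\ge S+cn\eta/2$.

For $k=2$, take $\eta=\theta n^{-2/3}$ with a small constant $\theta$. Then $\mathbb EX=O(\theta^{3/2}n)$, so Markov's inequality and Lemma 3 give $\mathbb E\Delta_n=\Omega(n^{1/3})$.

For $k=3$, take $\eta=\theta/n$. Then $\mathbb EX=O(\theta^2n+\sqrt n)$, so $OPT\ge S+c\theta/2$ with probability $1-O(\theta^2)-o(1)$. By (3) and Lemma 3, we have $lb_3<S+c\theta/2$ with probability at least $c\theta/2-o(1)$. For small $\theta$, the intersection of these events has probability bounded away from zero. □

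### 3.2. Upper Bounds for Arbitrary Bounded Densities

Let $LP\le OPT$ be the value of the pattern LP of the SBPP, that is, the least total weight of feasible multisets of items that cover every item at least once.

Let $\mathcal D$ consist of the functions $w:[0,1]^2\to[0,1]$ with two properties: all sets $\{w\ge u\}$ are closed and convex, and $w$ sums to at most 1 on every feasible multiset of points with positive coordinates.

**Theorem 7.** *Let $x_1,\dots,x_n$ be independent, individually feasible items with densities bounded by $\phi$.*

*(a) A randomized algorithm with expected polynomial running time uses $ALG$ bins, where*

$$\mathbb E[ALG-LP]=O\big((\phi n\log^2n)^{1/3}\big).$$

*(b) Suppose that all items have the same fixed law $\nu$, and let $c(\nu):=\sup_{w\in\mathcal D}\int w\,d\nu$. Then $\mathbb E|OPT-c(\nu)n|=O(\sqrt n)$, and*

$$\frac{OPT-c(\nu)n}{\sqrt n}\longrightarrow\sup_{w\in\mathcal D^\star}\mathbb G(w)\quad\text{in law}.$$

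*Here $\mathcal D^\star$ is the set of maximizers of $\int w\,d\nu$ in the $L^2(\nu)$-closure of $\mathcal D$, and $\mathbb G$ is the centered Gaussian process with covariance $\operatorname{Cov}_\nu(w,w')$.*

*Proof.* (a) For $M\le n$, put $\tau_l:=(l/M)^2$ and $y_{il}:=\min\{1,\ell_{\tau_l}(x_i)\}$, where $l=1,\dots,M$. A *pattern of class $l$* is a multiset of items with $\sum_iy_{il}\le1$. Every such pattern is feasible. Let $LP_M$ be the value of the LP over these patterns. Its dual separation problem consists of $M$ knapsack problems, so the method of [12] solves it up to an additive 1 in polynomial time.

*Rounding.* Let $c_l$ be the weight of class $l$ in this solution. Let $z_{il}$ be the coverage of item $i$ by that class, reduced so that $\sum_lz_{il}=1$. For each $l$, sort the items by nonincreasing $y_{il}$. As in [22], integrality of network flows gives an assignment of items to classes such that every prefix $P$ of the $l$-th order contains at most $\lceil\sum_{i\in P}z_{il}\rceil$ items assigned to $l$. For every nondecreasing dual feasible $w$, it follows that

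$$\sum_{i\text{ assigned to }l}w(y_{il})\le\sum_iz_{il}w(y_{il})+1\le c_l+1.$$

Applying (T1) to each class gives a packing with at most $LP_M+O(M\log n)$ bins.

*Comparing the relaxations.* Put $\eta:=4/M^2$. By (2), every point $x$ of size $s$ satisfies $\min_l\ell_{\tau_l}(x)\le(1+\eta)s$. Hence $LP_M$ is at most the value of $LP$ after each $s_i$ is replaced by $\min\{1,s_i+\eta\}$, with unchanged type.

Make these replacements one at a time. With all other data fixed, $LP$ is a nondecreasing function $F$ of $s_i$ that varies by at most 1. Thus

$$\int_0^1\big(F(\min\{1,s+\eta\})-F(s)\big)\,ds\le\eta.$$

The map $(t,s)\mapsto x$ has Jacobian $st(2-t)\le1$ in absolute value, so $(t_i,s_i)$ has density at most $\phi$. Therefore $\mathbb E[LP_M-LP]\le\phi\eta n$.

The algorithm tries all $M\le n$ and keeps the best packing. The choice $M=\lceil(\phi n/\log n)^{1/3}\rceil$ proves the claim, which is trivial if this number exceeds $n$.

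(b) Let $(w_i)$ be an optimal dual solution of $LP$. With $\max\emptyset:=0$, define

$$w(x):=\inf_\tau\ \max\{w_i:\ell_\tau(x_i)\le\ell_\tau(x)\}.$$

Then $w(x_i)\ge w_i$, and each set $\{w\ge u\}$ is an intersection of closed half-planes. Given a feasible multiset, take $\tau$ from Lemma 2(a). Replace each point by an item attaining the inner maximum, or omit it if there is none. The new multiset is feasible, so $w\in\mathcal D$. Together with weak duality, this gives $LP=\max_{w\in\mathcal D}\sum_iw(x_i)$.

Write $\mathbb G_n(w):=n^{-1/2}\sum_i\big(w(x_i)-\int w\,d\nu\big)$. For bounded densities, the closed convex subsets of the square form a Donsker class, and the expected supremum of $|\mathbb G_n|$ over them is bounded; see [3] and [23, Sects. 2.7 and 2.14]. Since $w=\int_0^1\mathbf 1_{\{w\ge u\}}\,du$, both properties pass to $\mathcal D$ [23, Sect. 2.10]. In particular, $\mathbb E|LP-c(\nu)n|=O(\sqrt n)$, and $\mathcal D$ has compact closure in $L^2(\nu)$.

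We conclude by a standard argument, see [21]. The sets $\mathcal D_\delta:=\{w\in\mathcal D:\int w\,d\nu\ge c(\nu)-\delta\}$ converge to $\mathcal D^\star$ in Hausdorff distance as $\delta\to0$. For fixed $\delta>0$, with probability tending to one,

$$\sup_{\mathcal D_{1/n}}\mathbb G_n-n^{-1/2}\le\frac{LP-c(\nu)n}{\sqrt n}\le\sup_{\mathcal D_\delta}\mathbb G_n.$$

Asymptotic equicontinuity gives the limit law for $LP$. Finally, (a) yields $\mathbb E[OPT-LP]=o(\sqrt n)$. □

*Proof of Theorem 4, Part 2.* A full tuple of items with a common type is feasible. On such a tuple, every $w\in\mathcal D$ sums to at most the total size. Hence $c(\nu)\le\mathbb Es_1$ if $f$ is 2-packable. Theorem 7 and Lemma 3 give the claim. □

**Remark 8.** *The exponent $1/3$ in Theorem 7(a) cannot be lowered for a general constant $\phi$. Take $m=\lceil n^{1/3}\rceil$ equally spaced types $\tau\in[1/2,3/4]$, and let $\delta=c/m$ with $c$ small. Put density 1 on the boxes $[\tau,\tau+\delta]\times[\frac12-2\delta^2,\frac12-\delta^2]$, and spread the remaining mass over $[1/2,3/4]\times[0.9,1]$. Two items then fit together exactly when they lie in the same box, and three never do. Each box contains exactly three items with probability $\Omega(1)$, and every such box contributes $1/2$ to $OPT-LP$.*

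### 3.3. The Upper Bound of Order $n^{1/3}$

*Proof of the upper bound in Theorem 4, Part 3.* Let $K$ be a large constant and $M:=\lceil(n/K)^{1/3}\rceil$. Cut $[t_0,t_1]$ into $M$ equal *strips*, and cut $[a,b]$ into $M^2$ equal *rows* of height $\delta$. Let $u$ be $n$ times the area of a cell. It converges to a fixed multiple of $K$.

Fix a strip, and let $e_c$ be the expected number of its items in row $c$, rounded down. By (R1) and convexity, every vector $d$ with $|d_c-e_c|\le\gamma u/2$ lists the row masses of a member of $\mathcal K_2$. This has the following consequence.

$(\ast)$ There are nonnegative weights on multisets of at most $r$ rows that use each row $c$ exactly $d_c$ times. In each multiset, the lower ends of the rows sum to at most 1 and the upper ends sum to at least 1.

Such weights can be found by linear programming.

**Step 1: Equalizing the rows.** By (2), there is a constant integer $C$ such that $\ell_\tau(x_i)\le s_i+(C-1)\delta$ whenever $\tau$ lies in the strip of $x_i$ or in an adjacent one. Move every item up by $C$ rows. The lower end of its row is now at least $\ell_\tau(x_i)$.

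Let $n_c$ be the resulting number of items in row $c$, and let $\Gamma:=\lfloor\gamma u/4\rfloor$. For $0\le c\le M^2$, define

$$P_c:=\sum_{1\le c'\le c}(n_{c'}-e_{c'}),\qquad\varphi_c:=\max_{0\le c'\le M^2}\big(P_c-P_{c'}-\Gamma|c-c'|\big)\ge0.$$

By uniform continuity, $|\mathbb En_c-e_c|\le2$ for $c>C$ and large $n$. Hence $|\mathbb E(P_c-P_{c'})|\le2|c-c'|+O(1)$. Chernoff's bound shows that the expected positive part of $P_c-P_{c'}-\Gamma|c-c'|$ decays exponentially in $|c-c'|$. Summing over $c'$ gives $\mathbb E\varphi_c=O(1)$.

Insert $\varphi_0$ dummy items into row 1. Then, for $c=1,2,\dots$, move $\varphi_c$ items from row $c$ to row $c+1$. The function $c\mapsto P_c-\varphi_c$ is $\Gamma$-Lipschitz, so the final count in row $c$ differs from $e_c$ by at most $\Gamma$. Since (R1) forces $\gamma\le\min f$, this count is at least $2r$ for large $K$. In particular, all moves are possible. Each item moved beyond the top row gets its own bin.

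**Step 2: Packing the strips in order.** Each strip receives at most $2r$ items per row from its predecessor. Let $m_c$ be the total count in row $c$. Apply $(\ast)$ with $d_c=m_c-r$, and round the weights by (T2). The resulting bins have between $m_c-2r$ and $m_c$ places for row $c$.

Fill these places, taking the received items first. At most $2r$ items per row remain. They all belong to the current strip and are passed on. In the last strip, take $d_c=m_c$ and apply (T1) to the lower ends of the rows. All bins are feasible by Lemma 2(a).

**Step 3: The waste.** Charge each item the distance from its size to the upper end of its final row. Charge 1 for each dummy and for each item moved beyond the top. By $(\ast)$, the total waste is at most the sum of the charges plus $O(\log n)$. The expected charge of one strip is

$$O(\delta n/M)+\delta\sum_c\mathbb E\varphi_c+O(1)=O(1).$$

Thus the expected waste is $O(M+\log n)=O(n^{1/3})$. □

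## 4. An Exact Solution Approach

Throughout this section, $k\in\{3,4\}$ and $f$ is robustly $k$-packable. By (R2) and compactness, there are $\xi>0$ and integers $j(s)\in[k-1,r-1]$ with

$$\frac{1-s}{j(s)}\in[a+\xi,b-\xi]\qquad\text{for all }s\in[a,b]. \tag{4}$$

Let $\mathcal G$ be the family of conditional densities of the size, given that the type lies in a subinterval of $[t_0,t_1]$. Its members are equicontinuous and uniformly bounded away from zero and infinity. After decreasing $\gamma$, we have $g+h\in\mathcal K_k$ for all $g\in\mathcal G$ and $|h|\le\gamma$.

### 4.1. Two Packing Lemmas

The next two lemmas concern sizes only. Let $N$ be large and $\beta\in[0,1/N]$. A *group* is a set of items of total size at most $1-\beta$. Its *slack* is $1-\beta$ minus its total size. A set of items is *$N$-spread* if no interval of length $N^{-3/2}$ contains more than 30 of its sizes.

Let $B$ be any fixed $N$-spread set with sizes in $[a,b]$. Let $F$ consist of $N$ *fresh* items, whose sizes are independent with a common density $g\in\mathcal G$. Both lemmas hold uniformly in $B$, $g$, and $\beta$, and the groups are found in randomized polynomial time. The proofs are in Appendix A.

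**Lemma 9.** *There is $\rho>0$ such that for every $\zeta>0$ there is $D$ with the following property. If $|B|\le\rho N$, then with probability $1-O(N^{-10})$ we find disjoint groups, each of slack at most $DN^{1-k}$, that contain all but at most $\zeta N$ items of $B\cup F$.*

**Lemma 10.** *There is $\rho'>0$ with the following property. If $|B|\le\rho'N$, then we find disjoint groups in $B\cup F$ of expected total slack $O(N^{2-k})$ that contain all of $B$ with probability $1-O(N^{-10})$.*

### 4.2. Sweeping over the Types

Let $m$ be a large integer. Cut $[t_0,t_1]$ into consecutive intervals $T_1,T_2,\dots$, and put $N_i:=n|T_i|$. The first $J$ intervals have equal lengths, with $N_i=\Theta(n^{2/(k+1)})$. After them the length is halved at each step, and the last interval satisfies $m\le N_i\le4m$.

In step $i$ we use $\beta_i:=|T_{i-1}\cup T_i|^2/t_0$, where $T_0:=\emptyset$. By Lemma 2(c), every group formed from these two intervals is a feasible bin. Since $N_i^{k+1}=O(n^2)$, we have $\beta_i=O(N_i^{1-k})$.

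---

**Algorithm 1** Sweep with Reserves

1. Set $B:=\emptyset$. For $i=1,2,\dots$, perform lines 2–5.
2. Without looking at sizes, split the items of $T_i$ into a main part and two reserves of $\lfloor\lambda N_i\rfloor$ items each.
3. Apply Lemma 9 to $B$ and the main part. Let $B'$ be the set of their items that remain unpacked.
4. Apply Lemma 10 to $B'$ and the first reserve.
5. Let $B$ be the set of unpacked items of both reserves.

**Output:** the groups formed and the final set $B$.

---

There are constants $c_1,c_2>0$ such that $T_i$ contains between $c_1N_i$ and $c_2N_i$ items, except with probability $e^{-\Omega(N_i)}$. At the start of step $i$ we have $|B|\le4\lambda N_i$. Choose $\lambda\le1/8$ so small that the cardinality condition of Lemma 9 holds. Then choose $\zeta$ so small that $B'$ meets the cardinality condition of Lemma 10.

A step *fails* if its item count is outside the above range, if $B$ or $B'$ is not spread as required, or if one of the two searches is unsuccessful. In that case, every unpacked item of $B$ and $T_i$ gets its own bin, and we continue with $B=\emptyset$.

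*Proof of the upper bound in Theorem 4, Part 4.* Condition on the interval to which each item belongs. The sizes are then independent with densities in $\mathcal G$. In lines 3 and 4, the fresh items are independent of the set to be covered.

The probability that 31 sizes from $T_{i-1}\cup T_i$ lie within distance $O(N_i^{-3/2})$ of each other is $O(N_i^{31-45})$. Hence step $i$ fails with probability $O(N_i^{-10})$. By the Cauchy–Schwarz inequality, failure contributes $O(N_i^{-4})$ to the expected waste.

The waste of a group is its slack plus $\beta_i$. The expected waste of step $i$ is therefore $O(N_i^{2-k})$. Summing over $i$, the total waste $W$ of all bins formed satisfies

$$\mathbb EW=O\big(n^{(3-k)/(k+1)}+m^{2-k}\big). \tag{5}$$

The final set $B$ has at most $m$ items. For $k=3$, take $m$ constant and give each of them its own bin. The expected waste is then $O(1)$. □

### 4.3. Packing the Last Items

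For $k=4$, the right-hand side of (5) vanishes as $n,m\to\infty$. It remains to pack the final set $B$ without losing a bin.

**Lemma 11.** *Let $m$ be large, $Q:=m^2$, and $G:=\mathbb Z\cap[aQ+1,bQ]$. There is a finite multiset $A$ of elements of $G$ with the following property. For every multiset $\hat B$ of at most $m$ integers from $[aQ,bQ+2]$, the union of $A$ and $\hat B$ can be packed into bins of capacity $Q$ with total free space less than $Q$.*

*Proof.* By (4), every integer $y\in[aQ,bQ+2]$ has a *completion*. By this we mean at least two elements of $G$, each at distance at least 2 from the ends of $G$, with sum $Q-y$.

A *full pattern* is a multiset from $G$ with sum $Q$, viewed as a vector in $\mathbb Z^G$. Let $\Lambda$ be the subgroup generated by the full patterns. We claim that $\Lambda$ contains every vector $p\in\mathbb Z^G$ for which $\sum_y yp_y$ is divisible by $Q$.

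Write $e_y$ for the unit vectors and $d_y:=e_{y+1}-e_y$. Let $y,y+2\in G$, and let $y_1,y_2,\dots$ complete $y$. The following four patterns are full:

$$(y,y_1,y_2,\dots),\quad(y+1,y_1-1,y_2,\dots),\quad(y+1,y_1,y_2-1,\dots),\quad(y+2,y_1-1,y_2-1,\dots).$$

They show that $d_y\equiv d_{y_1-1}\equiv d_{y+1}$ modulo $\Lambda$. Hence there are fixed elements $\chi,d$ of $\mathbb Z^G/\Lambda$ with $e_y\equiv\chi+yd$ for all $y\in G$.

At least two consecutive integers $j$ satisfy $ja<1<jb$. Otherwise all densities in $\mathcal K_4$ would have the same mean, since tuples with $ja=1$ or $jb=1$ produce atoms. That would contradict (R1). For large $Q$ there are thus full patterns with $j$ and with $j+1$ elements, which gives

$$j\chi+Qd\equiv0\equiv(j+1)\chi+Qd.$$

So $\chi\equiv0$ and $Qd\equiv0$, and the claim follows.

Given $\hat B$, take a completion of each of its elements. Add fewer than $Q$ copies of a multiset from $G$ with sum $Q-1$, so that the resulting multiset $p$ has a sum divisible by $Q$. By the claim, $p=p^+-p^-$, where $p^+$ and $p^-$ are sums of full patterns. Then $\hat B$ together with $p^+=p+p^-$ can be packed with free space less than $Q$.

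Let $A$ be the sum of the vectors $p^+$ over all possible $\hat B$. For a given $\hat B$, the other summands are packed without free space. □

*Proof of Theorem 4, Part 5.* Let $m=m(n)\to\infty$ so slowly that $Q$, $|A|$, and the time needed to find $A$ and its packings by exhaustive search are all at most $\log n$.

Run Algorithm 1 with $k=4$ and one change. From the second reserve of $T_J$, withdraw for each element $y$ of $A$ a distinct item whose size lies in

$$[\,y/Q-2n^{-1/10},\ y/Q-n^{-1/10}\,].$$

This reserve has $\Theta(n^{2/5})$ items. Hence step $J$ and the withdrawal both succeed with probability $1-O(n^{-4})$. Otherwise we pack the remaining items singly, at a negligible expected cost.

The withdrawn items and the final set $B$ have types within $O(n^{-3/5})$ of $t_1$. By (2), each withdrawn item satisfies $\ell_{t_1}(x)\le y/Q$. For $x\in B$, the integer $\lceil Q\ell_{t_1}(x)\rceil$ lies in $[aQ,bQ+2]$. Lemmas 11 and 2(a) therefore pack all these items into $\lceil\hat S\rceil$ feasible bins, where $\hat S$ exceeds their total size by at most $2m/Q+2|A|n^{-1/10}=o(1)$.

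The number of earlier bins is an integer, equal to the total size of their items plus $W$. Altogether we use at most $\lceil S+W'\rceil$ bins, where $W'\ge0$ and $\mathbb EW'\to0$ by (5). By (3),

$$\mathbb E\big[\lceil S+W'\rceil-\lceil S\rceil\big]\le\mathbb EW'+\mathbb P\big[W'>\lceil S\rceil-S\big]\longrightarrow0.$$

Since $\lceil S\rceil\le lb_3\le OPT$, this completes the proof of Theorem 4. □

## 5. Results for Specific Distributions

**Example 1.** *Let $f$ be uniform on $[t_0,t_1]\times[0.1,b]$. Then the expected gap has the following orders.*

| $b$ | 0.35 | 0.5 | 0.65 | 0.9 | 0.95 |
|---|---|---|---|---|---|
| $\mathbb E[OPT-lb_3]$ | $o(1)$ | $\Theta(1)$ | $\Theta(n^{1/3})$ | $\Theta(n^{1/2})$ | $\Theta(n)$ |

To verify this, note first that a member of $\mathcal K_k$ has mean at most $1/k$. This gives the required non-packability for $b=0.5$, $0.65$, and $0.95$.

For $b=0.9$, the pairs $(s,1-s)$ show that $f$ is 2-packable. Since $OPT\ge\max\{S,\#\{i:s_i>1/2\}\}$, the central limit theorem gives the matching lower bound.

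For robustness we use a theorem of Wang and Wang [24]. It states that a monotone density on $[a,b]$ with mean $1/j$ is the marginal of a measure on full $j$-tuples if $b+(j-1)a\le1\le a+(j-1)b$. We claim that the uniform density is robustly $k$-packable whenever $k\ge3$ and

$$\frac1{k+1}<\frac{a+b}2<\frac1k,\qquad b-a>\frac2{k(k+1)},\qquad b+ka<1<a+(k-1)b. \tag{6}$$

Condition (R2) holds with $j=k$. For (R1), choose a decreasing logistic function $\psi:[a,b]\to(0,1)$ such that $\psi$ and $1-\psi$, normalized to densities, have means $1/(k+1)$ and $1/k$. This is possible by the first two conditions in (6). Indeed, the location parameter fixes the required mass of $\psi$, and the steepness moves the difference of the two means continuously from $0$ to $(b-a)/2$.

Now let $|h|\le\gamma$. Pack the density $h+\gamma\ge0$ by completing each size $s$ with $k$ sizes near $(1-s)/k$, perturbed by a small fixed noise vector with sum zero and smooth marginals. The completing sizes have a density $\tilde h$ of $C^1$-norm $O(\gamma)$. What remains of $1+h$ is

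$$1-\gamma-\tilde h=\big[\psi-\gamma-\tilde h+\theta(1-\psi)\big]+(1-\theta)(1-\psi).$$

Choose $\theta=O(\gamma)$ so that the bracket has mean $1/(k+1)$. For small $\gamma$, both summands are positive and monotone, so the cited theorem proves the claim. Conditions (6) hold for $(b,k)=(0.35,4)$ and $(0.5,3)$.

For $b=0.65$, pack the constant density $1-\gamma$ on $[0.35,0.65]$ in pairs. Complete the rest of $1+h$ on this interval by two sizes $(1-s)/2\pm U$, with $U$ uniform on $[-0.02,0.02]$. This leaves a density within $O(\gamma)$ of 1 on $[0.1,0.35]$, which lies in $\mathcal K_4$ by the claim. Condition (R2) holds with $j=2$, so $f$ is robustly 2-packable.

**Remark 12.** *The generator of Category (A) in [15] has a linear gap, provided that $\sigma$ is drawn uniformly from the range given there. That generator has $\mu\in[0.1,0.5]$ and $v<\mu^2/4$. Items with $v/\mu>0.12$ have sizes in $(1/2,0.72)$, so no two of them share a bin. By Lemma 2(b), every item with $v/\mu>0.123$ thus lies in a bin whose waste is bounded away from zero, and such items have positive probability. This agrees with the leveling off of the relative gap reported in [15, Fig. 8].*

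## 6. Conclusions

For generic continuous positive densities on a rectangle, the quality of $lb_3$ is decided by the number of items per bin that a perfect packing of each type can guarantee. Two items lead to a gap of order $n^{1/3}$, and three to a bounded gap that does not vanish. With four, $lb_3$ is exact and the SBPP is solved to proven optimality in expected polynomial time, both with probability tending to one. For every bounded density, the pattern LP has expected gap at most $n^{1/3+o(1)}$, which supports the column generation approach proposed in [15].

Our results are asymptotic, and the algorithms are not designed for practical use. In particular, we obtain no useful rate of convergence in Part 5 of Theorem 4. It also remains open which other orders occur on the boundaries of the three cones.

## Appendix A. Theoretical Background for Lemmas 9 and 10

Consider a hypergraph whose edges have between 2 and $r$ vertices. For edge weights $z\ge0$ and vertices $i\ne i'$, put

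$$z(i):=\sum_{e\ni i}z_e,\qquad z(i,i'):=\sum_{e\ni i,i'}z_e,\qquad\|z\|:=\sum_iz(i).$$

We call $z$ an *$\alpha$-matching* if all $z(i)\le1$ and all $z(i,i')\le\alpha$. Any weights can be decreased until all $z(i)\le1$, at a loss of at most $r\sum_i(z(i)-1)^+$ in $\|z\|$. We call this *trimming*.

The next lemma is a form of Kahn's theorem [11]. We include the nibble proof to make the algorithm explicit.

**Lemma 13.** *For every $\zeta>0$ there is $\alpha=\alpha(r,\zeta)>0$ with the following property. From any $\alpha$-matching $z$, a randomized polynomial-time algorithm finds disjoint edges that cover at least $(1-\zeta)\|z\|$ vertices in expectation.*

*Proof.* Let $\theta$ be small and $p:=1-\theta$, with $p^{-2r}\le2$. Mark each edge $e$ independently with probability $\theta z_e$. Select the marked edges that meet no other marked edge. In expectation they cover at least $\theta(1-r\theta)\|z\|$ vertices.

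Delete the vertices of all marked edges. Delete further vertices by independent coin flips, so that each vertex survives with probability exactly $p$. A set $U$ of at most $2r$ vertices then survives with probability

$$p^{|U|}\prod_e(1-\theta z_e)^{-(|e\cap U|-1)^+}\in\big[p^{|U|},(1+O(\alpha))p^{|U|}\big].$$

Put $z'_e:=p^{1-|e|}z_e$ for surviving edges, and $z'_e:=0$ otherwise. For a given $e\ni i$, the edges that share with $e$ both $i$ and another vertex have total weight at most $r\alpha$. Therefore

$$\mathbb Ez'(i)\ge pz(i),\qquad\mathbb Ez'(i)^2\le pz(i)^2+O(\alpha).$$

It follows that $\mathbb E\big(z'(i)-z(i)\mathbf 1_{\{i\text{ survives}\}}\big)^2=O(\alpha)$, so $\mathbb E(z'(i)-1)^+=O(\sqrt\alpha)$. The last expectation is zero unless $z(i)\ge1/2$. Trimming $z'$ thus gives a $2\alpha$-matching of expected norm at least $(p-O(\sqrt\alpha))\|z\|$.

Repeat this $T$ times. As $\alpha\to0$, the resulting lower bound on the expected coverage tends to $(1-r\theta)(1-p^T)\|z\|$. Choose $\theta$, then $T$, then $\alpha$. □

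Both remaining proofs use one elementary estimate. If $F_1\ne F_2$ are nonempty sets of fresh items and $I_1,I_2$ are intervals of length $\eta$, then

$$\mathbb P\Big[\sum_{i\in F_1}s_i\in I_1,\ \sum_{i\in F_2}s_i\in I_2\Big]\le\|g\|_\infty^2\eta^2. \tag{A.1}$$

To see this, integrate first over a size that occurs in only one of the two sums.

*Proof of Lemma 9.* Put $\eta:=DN^{1-k}$, and take $\alpha$ from Lemma 13. Consider the hypergraph on $B\cup F$ whose edges are the groups of slack at most $\eta$. Let $V$ be the largest norm of an $\alpha$-matching in it, which can be computed by linear programming. We show that

$$\mathbb EV\ge N+|B|-O(\zeta N), \tag{A.2}$$

with an implied constant that depends only on $r$.

This suffices. Changing one size changes $V$ by at most $r$, so by (T3) the bound (A.2) holds for $V$ itself, except with probability $e^{-\Omega(N)}$. The best of $N^2$ runs of Lemma 13 reaches the expected coverage up to one vertex, again except with probability $e^{-\Omega(N)}$. Rescaling $\zeta$ then gives the lemma.

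**Step 1: Smooth distributions of groups.** For $j\ge2$, let $U(j,\delta)\in\mathbb R^j$ be the following noise vector. Its first $j-1$ coordinates are independent and uniform on $[-\delta,\delta]$. The sum of all its coordinates is independent of these and uniform on $[-\beta-\eta,-\beta]$. Its density is at most $(2\delta)^{1-j}/\eta$. For large $N$, each coordinate has absolute value at most $r\delta$.

For $i\in B$, let $j=j(s_i)$, and let $p_i$ be the density of

$$\frac{1-s_i}{j}(1,\dots,1)+U(j,\xi/r).$$

By (4), it is supported in $[a,b]^j$. Let $Nh$ be the sum of the marginals of all $p_i$. Then $h$ is the convolution of the uniform density on $[-\xi/r,\xi/r]$ with a measure of mass at most $\rho r$. With $\rho:=\min\{1,2\xi\gamma/r^2\}$ we get $0\le h\le\gamma$, and hence $g-h\in\mathcal K_k$.

The functions $g-h$ of this form constitute a totally bounded subset of $L^1$ that does not depend on $N$ or $D$. Fix a finite $\zeta$-net in it. For each member of the net, fix a representing measure on full tuples with at least $k$ entries. Let $\pi$ be the measure of a member closest to $g-h$.

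Add $U(j,\delta)$ to each $j$-tuple of $\pi$, and discard the tuples that leave $[a,b]^j$. The coordinate distributions of the finitely many measures $\pi$ have densities in $L^1$. For a small $\delta=\delta(\zeta)$, this operation therefore changes the marginal by $O(\zeta)$ in $L^1$. Multiply the resulting measure by $N$, and let $p^{(j)}$ be its density on $j$-tuples.

The sum $\bar g$ of the marginals of all $p_i$ and all $p^{(j)}$ now satisfies

$$\|\bar g-Ng\|_1=O(\zeta N).$$

Moreover, $p_i\le K/\eta$ and $p^{(j)}\le KN/\eta$. Here and below, $K$ denotes constants that may depend on $\zeta$, but not on $D$ or $N$.

**Step 2: Weights.** Take an ordered tuple of $j$ distinct fresh items with sizes $y=(y_1,\dots,y_j)$, and put

$$R:=N(N-1)\cdots(N-j+1)\prod_lg(y_l).$$

Add the weight $p^{(j)}(y)/R$ to the set of these items. For each $i\in B$ with $j(s_i)=j$, add the weight $p_i(y)/R$ to this set together with $i$. Summing over all tuples defines weights $z$. They are supported on edges $e$ that have at least $k$ items, of which at most one is in $B$, and they satisfy

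$$z_e\le KN^{1-|e|}/\eta\le K/D. \tag{A.3}$$

For $i\in B$ we have $\mathbb Ez(i)=1$. For $i\in F$ we have $\mathbb E[z(i)\mid s_i]=\bar g(s_i)/(Ng(s_i))$. Consequently,

$$\sum_i\mathbb E\big|\mathbb E[z(i)\mid s_i]-1\big|=O(\zeta N). \tag{A.4}$$

**Step 3: Second moments.** We claim that

$$\Sigma:=\mathbb E\sum_{i\ne i'}z(i,i')^2\le K(N/D+1).$$

Up to a factor $r^2$, we have to sum $\mathbb E[z_ez_{e'}]$ over all pairs of sets with $|e\cap e'|\ge2$. There are two cases.

- *The fresh parts of $e$ and $e'$ differ.* By (A.1) and (A.3), we have $\mathbb E[z_ez_{e'}]\le KN^{2-|e|-|e'|}$. There are $O(N^{|e|+|e'|-2})$ pairs with given cardinalities, so this case contributes at most $K$.
- *The fresh parts agree.* If both weights are positive, then either $e=e'$, or both sets contain items of $B$ whose sizes differ by at most $\eta\le N^{-3/2}$. Since $B$ is spread, there are $O(1)$ choices of $e'$ for each $e$. This case contributes at most $(K/D)\sum_e\mathbb Ez_e\le KN/D$.

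**Step 4: Conclusion.** If $e\cap e'=\{i\}$, then $z_e$ and $z_{e'}$ are independent given $s_i$. Hence $\sum_i\mathbb E\operatorname{Var}(z(i)\mid s_i)\le\Sigma$. With (A.4) and the Cauchy–Schwarz inequality, we obtain

$$\mathbb E\sum_i|z(i)-1|\le O(\zeta N)+\sqrt{2N\Sigma}.$$

The edges that contain a pair with $z(i,i')>\alpha$ have expected total weight at most $\Sigma/\alpha$. Delete them and trim the remaining weights. Choosing first $D$ and then $N$ large proves (A.2). □

*Proof of Lemma 10.* We work in rounds $l=1,\dots,\lceil\log^2N\rceil$. Round $l$ uses $n_l:=\lfloor N/(2l^2)\rfloor$ fresh items that no earlier round has inspected. Let $m_l$ be the number of items of $B$ that are uncovered at its start. If $m_l>n_l$, we abort.

Since $B$ is spread, we can select a set $B_l$ of at least $m_l/(30r)$ uncovered items that share one value $j=j(s_i)$ and whose sizes differ pairwise by more than $N^{-3/2}$. Put $\eta:=\theta n_l^{-j}\le N^{-3/2}$, where $\theta$ is a small constant. A *candidate* is a group of slack at most $\eta$ that consists of one item of $B_l$ and $j$ fresh items of this round. We pack a maximal family of disjoint candidates.

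By (4), the sum of $j$ fresh sizes has a density bounded below near $1-s_i$. The expected number of candidates is therefore $\Omega(\theta|B_l|)$. Two different candidates cannot have the same fresh part. By (A.1), the expected number of intersecting pairs of candidates is thus

$$O\big(\eta^2(|B_l|n_l^{2j}+|B_l|^2n_l^{2j-1})\big)=O(\theta^2|B_l|).$$

Delete one candidate from each such pair. For small $\theta$, this shows that the maximum number $X$ of disjoint candidates has expectation $\Omega(m_l)$.

Our maximal family has at least $X/r$ members, and changing one size changes $X$ by at most 1. Hence there is a constant $\kappa>0$ such that, given the earlier rounds,

$$\mathbb Em_{l+1}\le(1-\kappa)m_l,\qquad\mathbb P\big[m_{l+1}>(1-\kappa)m_l+N^{2/3}\big]\le e^{-2N^{1/3}}.$$

The second bound is (T3). Outside these exceptional events,

$$m_l\le(1-\kappa)^{l-1}\rho'N+N^{2/3}/\kappa\le n_l$$

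in every round, provided that $\rho'$ is small and $N$ is large. So we abort with probability $O(N^{-10})$.

Count $m_l$ as zero after an abort. Then $\mathbb Em_l\le(1-\kappa)^{l-1}N$, so an item remains uncovered after the last round with probability $O(N^{-10})$. Finally, $j\ge k-1$, and the expected total slack is at most

$$\sum_l(1-\kappa)^{l-1}N\,n_l^{1-k}=O(N^{2-k}).\qquad□$$
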